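# Core-Sets and Approximate Clustering from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bădoiu, Har-Peled and Indyk that any $n$ points in $\mathbb{R}^d$ have an efficiently computable *core-set* of size $O(1/\varepsilon^2)$ whose 1-center is a $(1+\varepsilon)$-approximate 1-center of the whole set. The proof consists of Stewart's identity and one telescoping sum. It needs no half-space lemma, duality or convex programming, and it finds the core-set in $O(dn/\varepsilon^2)$ time.

The same identity gives short proofs of their $(1+\varepsilon)$-approximation theorems for $k$-center and $k$-median clustering. For $k$-median, the resulting running time is $2^{\tilde O(k/\varepsilon)}dn$.

## 1 Introduction

In high dimension, a good center for a cluster can often be recovered from a few of its points, and their number need not grow with the dimension. Bădoiu, Har-Peled and Indyk [BHI02] established this. Their main theorem is the core-set theorem for minimum enclosing balls (their Theorem 2.5). Their other headline results are approximation schemes for $k$-center (Theorem 2.7) and $k$-median (Theorem 3.6).

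We reprove all three, including the time bounds, from scratch. Our algorithms change a center only by moving it a prescribed fraction of the way toward an input point. Stewart's identity says exactly how such a move affects the distance to any third point. Apart from the triangle inequality, this is all the geometry we use.

The results, and their relation to earlier proofs, are as follows.

- In Section 2, we construct the core-set in $O(dn/\varepsilon^2)$ time, against $O(dn/\varepsilon^2+\varepsilon^{-10}\log(1/\varepsilon))$ in [BHI02].

  The standard proof [BHI02, BC03] begins with the *half-space lemma*: every closed half-space containing the center of a minimum enclosing ball contains an input point on the ball's boundary. It deduces that adding a far point increases the radius, and it calls a convex programming solver after each addition. The solver can be avoided by running the Frank–Wolfe method on the dual program [Yil08, Cla10]. This gives a subset with nearly the right radius, and one passes from radius to center with the half-space lemma [BK13, Lemma 2.6].

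  We use neither the lemma, the solver, nor the dual. We prove one inequality that holds for *every* ball containing the chosen points, and apply it to two balls. The iteration itself is old. Walking toward the farthest point appears in [BC03, Pan04, KS20], and our step sizes and recurrence are the usual ones for Frank–Wolfe and subgradient methods [Cla10, LSB12]. The simplification lies in how the inequality is stated and used.

  The same inequality gives $k$-center in $2^{O((k\log k)/\varepsilon)}dn$ time. This is the bound of [BC03]; the exponent in [BHI02] has $\varepsilon^2$ in place of $\varepsilon$.

- In Section 3, we approximate $k$-median with a single loop: sample a point, guess its cluster, and move that cluster's center an $\varepsilon/10$ fraction of the way toward the point.

  The schemes of [BHI02, KSS10, BJK18] generate candidate 1-medians from samples and call this routine inside a recursion. Closest to ours is the sample-and-guess loop of Abbasi et al. [ABB+23], which we borrow, along with sampling by distance [AV07, JKS14]. Their algorithm covers many more objectives. It also estimates the optimum, prepares upper bounds on distances, and solves a ball-intersection problem at each step, and its analysis needs a separate bound on a "scatter dimension". Subgradient steps toward sampled points, with lengths set from an estimated scale, are used in [CLM+16] for 1-median and in [GMMM26] for probabilistic $k$-center.

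  What appears to be new is the use of a fixed *fraction*. Such a step contracts the distance to the optimal center at every scale (Lemma 3.2), so no scale has to be estimated and no subproblem has to be solved. The running time is $2^{\tilde O(k/\varepsilon)}dn$. For comparison, Karthik and Minzer [KM26] list $2^{\tilde O(k/\varepsilon^2)}\mathrm{poly}(n,d)$ as the known bound. Assuming Almost ETH, they rule out $2^{(k/\varepsilon)^{1-\beta}}\mathrm{poly}(n,d)$ for every fixed $\beta\in(0,1)$.

Section 4 notes what the method does not give. Throughout, $P$ is a set of $n$ points in $\mathbb{R}^d$, $0<\varepsilon<1$, and time is measured in the real RAM model.

## 2 $k$-center clustering

We prove the core-set theorem first, and then treat $k$ centers.

**Definition 2.1** For a finite set $X$, let $\mathrm{dist}(p,X)=\min_{x\in X}\|p-x\|$. The *$k$-center problem* asks for $k$ points $X$ in $\mathbb{R}^d$ that minimize the *covering radius* $\max_{p\in P}\mathrm{dist}(p,X)$. To *pull $x$ toward $p$ by $t$* is to replace $x$ with $(1-t)x+tp$.

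**Lemma 2.2 (Stewart's identity)** *If $x'=(1-t)x+tp$, then for every point $z$,*
$$\|x'-z\|^2=(1-t)\|x-z\|^2+t\|p-z\|^2-t(1-t)\|p-x\|^2 .$$

*Proof:* Take $z$ as the origin. Both sides expand to $(1-t)^2\|x\|^2+2t(1-t)\langle x,p\rangle+t^2\|p\|^2$. ■

**Lemma 2.3** *Let $x_0$ be any point and let $\rho\ge0$. For $i=1,\dots,m$, obtain $x_i$ by pulling $x_{i-1}$ by $2/(i+1)$ toward a point $p_i$ with $\|p_i-x_{i-1}\|\ge\rho$. Then every ball $\mathrm{Ball}(z,r)$ containing $p_1,\dots,p_m$ satisfies*
$$\|x_m-z\|^2+\rho^2-r^2\le\frac{4\rho^2}{m+1}.$$

*Proof:* Put $\Phi_i=\|x_i-z\|^2+\rho^2-r^2$ and $t=2/(i+1)$. By Lemma 2.2,
$$\|x_i-z\|^2\le(1-t)\|x_{i-1}-z\|^2+tr^2-t(1-t)\rho^2,$$
that is, $\Phi_i\le(1-t)\Phi_{i-1}+t^2\rho^2$. Multiplying by $i(i+1)$ gives
$$i(i+1)\Phi_i\le(i-1)i\,\Phi_{i-1}+4\rho^2 .$$
Summing over $i=1,\dots,m$ gives $m(m+1)\Phi_m\le4m\rho^2$. ■

**Theorem 2.4 (Core-set theorem)** *Let $\mathrm{Ball}(c,R)$ be the minimum enclosing ball of $P$. In $O(dn/\varepsilon^2)$ time one can find $S\subseteq P$, with $|S|\le\lceil16/\varepsilon^2\rceil$, whose minimum enclosing ball $\mathrm{Ball}(o,r)$ satisfies*
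$$P\subseteq\mathrm{Ball}\bigl(o,(1+\varepsilon)R\bigr)\qquad\text{and}\qquad r\ge R/(1+\varepsilon).$$

*Proof:* Perform $m=\lceil16/\varepsilon^2\rceil$ pulls as in Lemma 2.3, taking $p_i$ to be a point of $P$ farthest from $x_{i-1}$. Each step takes $O(dn)$ time. Let $S=\{p_1,\dots,p_m\}$.

No ball of radius less than $R$ contains $P$, so $\|p_i-x_{i-1}\|\ge R$ and the lemma applies with $\rho=R$. Both $\mathrm{Ball}(c,R)$ and $\mathrm{Ball}(o,r)$ contain $S$. Hence $r\le R$, and
$$\|x_m-c\|^2\le(\varepsilon R/2)^2,\qquad \|x_m-o\|^2+(R^2-r^2)\le(\varepsilon R/2)^2 .$$
Therefore $\|o-c\|\le\varepsilon R$, which is enough for the first claim. The second inequality also gives $r\ge R\sqrt{1-\varepsilon^2/4}\ge R/(1+\varepsilon)$. ■

The two claims are Theorem 2.5 and Lemma 2.3 of [BHI02]. Applied with $\varepsilon/3$, they combine to give $P\subseteq\mathrm{Ball}(o,(1+\varepsilon)r)$.

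For $k$ centers we guess the cluster of each farthest point, as in [BHI02].

**Theorem 2.5** *For $k\ge2$, one can find $k$ centers with covering radius at most $1+\varepsilon$ times the optimum in $2^{O((k\log k)/\varepsilon)}dn$ time. For $k=1$, the time is $O(dn/\varepsilon)$.*

*Proof:* Let $m=\lceil2/\varepsilon\rceil+3$. For each sequence of $km$ labels from $\{1,\dots,k\}$, start with all $k$ centers at the origin and read the labels in order. At the $i$-th occurrence of label $j$, find a point of $P$ farthest from the current set of centers, and pull the $j$-th center toward it by $2/(i+1)$. Return the best set of centers ever seen. This takes $O(k^{km}\cdot km\cdot kdn)$ time.

Fix an optimal cover by $k$ balls of radius $R$. For some sequence, each label names a ball containing the point found at that step. Let $\rho$ be the least covering radius seen along this sequence. Every pull is then toward a point at distance at least $\rho$.

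Some label occurs at least $m$ times. Apply Lemma 2.3 to its first $m$ pulls and its optimal ball. We get $\rho^2-R^2\le4\rho^2/(m+1)$, so
$$\rho^2\le\Bigl(1+\frac{4}{m-3}\Bigr)R^2\le(1+2\varepsilon)R^2\le(1+\varepsilon)^2R^2 .\qquad■$$

## 3 $k$-median clustering

The clusters of an optimal $k$-median solution may have very different radii. We therefore use a consequence of Stewart's identity in which no radius appears.

**Definition 3.1** Let $\mathrm{cost}(X)=\sum_{p\in P}\mathrm{dist}(p,X)$, and let $\mathrm{opt}$ be the least cost of $k$ centers in $\mathbb{R}^d$. Call $X$ *good* if $\mathrm{cost}(X)\le(1+\varepsilon)\,\mathrm{opt}$.

**Lemma 3.2** *Let $0<t<1$, and suppose $\|p-c\|\le(1-t)\|p-x\|$. Then $x'=(1-t)x+tp$ satisfies $\|x'-c\|^2\le(1-t)\|x-c\|^2$.*

*Proof:* We have $\|p-c\|^2\le(1-t)\|p-x\|^2$. So in Lemma 2.2 with $z=c$, the last two terms have a nonpositive sum. ■

We first recover the sampling theorem for one median [BHI02, Theorem 3.2], with a smaller sample and with the convex hull in place of the span. The $k$-median algorithm does not depend on this theorem.

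**Theorem 3.3** *Let $k=1$, let $c$ be an optimal median, and let $r=\mathrm{opt}/n$. With probability at least $1/4$, a sample of $O(\varepsilon^{-2}\log(2/\varepsilon))$ independent uniform points of $P$ contains a point within $2r$ of $c$ and has a good point in its convex hull.*

*Proof:* The case $r=0$ is trivial, so assume $r>0$. Put $t=\varepsilon/4$. By Markov's inequality, the first sample is within $2r$ of $c$ with probability at least $1/2$. Condition on such a first sample, and start $x$ there.

Call $p$ a *witness* if $\|p-c\|\le(1-t)\|p-x\|$. Whenever the next sample is a witness, pull $x$ toward it by $t$. Then $x$ stays in the convex hull of the sample. By Lemma 3.2 it also stays within $2r$ of $c$. After $m=\lceil(2/t)\ln(2/\varepsilon)\rceil$ pulls it is within $\varepsilon r$ of $c$, and hence good.

The quantity $(1-t)\|p-x\|-\|p-c\|$ is at most $2r$ for witnesses and negative for other points. So while $x$ is not good, the number $w$ of witnesses in $P$ satisfies
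$$2rw\ge(1-t)(1+\varepsilon)nr-nr\ge2tnr .$$
Until $x$ is good, each sample thus causes a pull with probability at least $t$. The expected number of further samples until $x$ is first good is at most $m/t$. By Markov's inequality, $\lceil2m/t\rceil$ of them suffice with probability at least $1/2$. ■

Now let $k$ be arbitrary, and set $t=\varepsilon/10$. For the analysis, fix optimal centers $c_1,\dots,c_k$ with clusters $P_1,\dots,P_k$. For nonempty $P_j$, let $r_j$ be the average distance from its points to $c_j$. Given centers $X$, call $p\in P_j$ *useful* if

(a) $\|p-c_j\|\le r_j/t$,

(b) $\|p-c_j\|\le(1-t)\,\mathrm{dist}(p,X)$, and

(c) $\mathrm{dist}(c_j,X)>t\,r_j$.

Condition (a) makes $p$ a reasonable first position for the $j$-th center. Condition (b) makes a pull toward $p$ a contraction. Condition (c) says that $c_j$ has not yet been located.

**Lemma 3.4** *If $X$ is not good, then a point $p\in P$ drawn with probability $\mathrm{dist}(p,X)/\mathrm{cost}(X)$ is useful with probability at least $t$.*

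*Proof:* Write $D=\mathrm{cost}(X)$ and $\Delta_j=\mathrm{dist}(c_j,X)$. Define the *excess* of $p\in P_j$ as $\mathrm{dist}(p,X)-\|p-c_j\|$. The total excess is $D-\mathrm{opt}>\varepsilon D/(1+\varepsilon)\ge5tD$. For $p\in P_j$, the triangle inequality gives
$$\mathrm{dist}(p,X)-\|p-c_j\|\;\le\;\Delta_j\;\le\;\mathrm{dist}(p,X)+\|p-c_j\| .$$
So the excess of $p$ is at most $\Delta_j$, and $\sum_j|P_j|\Delta_j\le D+\mathrm{opt}\le2D$. Group the points that are not useful by the first condition they violate.

- By Markov's inequality, at most $t|P_j|$ points of $P_j$ violate (a). This group has total excess at most $\sum_jt|P_j|\Delta_j\le2tD$.
- A point violating (b) has excess at most $t\,\mathrm{dist}(p,X)$. This group has total excess at most $tD$.
- A point of $P_j$ violating (c) has excess at most $\Delta_j\le tr_j$. This group has total excess at most $t\,\mathrm{opt}\le tD$.

The useful points therefore have total excess at least $tD$. The sum of their distances to $X$ is at least as large. ■

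**Theorem 3.5** *For $0<\delta\le1/2$, a good set of $k$ centers can be found, with probability at least $1-\delta$, in time*
$$2^{O\left((k/\varepsilon)\log(2/\varepsilon)\log(2k/\varepsilon)\right)}\,dn\log(1/\delta).$$

*Proof:* Let $m=1+\lceil(4/t)\ln(1/t)\rceil$ and $N=km+1$. A *run* starts with all the centers $X=(x_1,\dots,x_k)$ at the origin. It repeats the following step $N$ times, stopping early if the cost is zero.

> Draw $p\in P$ with probability proportional to $\mathrm{dist}(p,X)$, and independently draw a uniform label $j\in\{1,\dots,k\}$. If $j$ has not been drawn before, set $x_j=p$. Otherwise, pull $x_j$ toward $p$ by $t$.

Call a step *lucky* if $p$ is useful and belongs to $P_j$. We claim that the $N$ steps cannot all be lucky.

Suppose they are. Some label $j$ is drawn at least $m+1$ times. By (a), its first draw places $x_j$ within $r_j/t$ of $c_j$. By (b) and $\mathrm{dist}(p,X)\le\|p-x_j\|$, Lemma 3.2 applies at each of its later draws. So after its $m$-th draw,
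$$\|x_j-c_j\|^2\le(1-t)^{m-1}(r_j/t)^2\le t^4(r_j/t)^2=(tr_j)^2 .$$
Its next draw then violates (c). This proves the claim.

By Lemma 3.4, as long as no good $X$ has appeared, the next step is lucky with probability at least $t/k$, whatever the history. So with probability at least $(t/k)^N$, all steps taken before a good $X$ appears are lucky. By the claim, a good $X$ does appear in that event.

Perform $\lceil(k/t)^N\ln(1/\delta)\rceil$ independent runs, and return the cheapest $X$ seen. The failure probability is at most $\delta$. Each run takes $O(Nkdn)$ time, and $N=O((k/\varepsilon)\log(2/\varepsilon))$, which gives the stated bound. ■

With $\delta$ inverse polynomial in $n$, the answer is correct with high probability. The time is then within the bound $2^{(k/\varepsilon)^{O(1)}}d^{O(1)}n\log^{O(k)}n$ of [BHI02, Theorem 3.6].

## 4 Conclusions

Stewart's identity with fractions $2/(i+1)$ gives the core-set and $k$-center theorems of [BHI02]. With a constant fraction, it gives their 1-median sampling and $k$-median theorems. We have not treated their further results on outliers and cylinders.

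Theorem 2.4 matches the size bound of [BHI02], but it does not reach the optimal size $\lceil1/\varepsilon\rceil$ found later by Bădoiu and Clarkson [BC08]. Our proof passes through the stronger conclusion $\|o-c\|\le\varepsilon R$, and that conclusion requires $\Omega(1/\varepsilon^2)$ points in high dimension. Indeed, if $P$ is the standard basis of $\mathbb{R}^d$ and $|S|=m$, then $R<1$ and $\|o-c\|^2=1/m-1/d$.

## References

[ABB+23] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *Proc. 64th IEEE Sympos. Found. Comput. Sci.*, 2023. arXiv:2304.03146.

[AV07] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *Proc. 18th ACM-SIAM Sympos. Discrete Algorithms*, 2007.

[BC03] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. 14th ACM-SIAM Sympos. Discrete Algorithms*, pages 801–802, 2003.

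[BC08] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 40(1):14–22, 2008.

[BHI02] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. 34th ACM Sympos. Theory Comput.*, 2002. Numbering follows the version of 22 February 2002.

[BJK18] A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 62, 2018. arXiv:1504.02564.

[BK13] R. Brandenberg and S. König. No dimension-independent core-sets for containment under homothetics. *Discrete Comput. Geom.*, 49, 2013. Numbering follows arXiv:1010.4229.

[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms*, 6(4), 2010.

[CLM+16] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric median in nearly linear time. In *Proc. 48th ACM Sympos. Theory Comput.*, 2016. arXiv:1606.05225.

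[GMMM26] J. Gelten, M. Monemizadeh, N. Müller, and A. Munteanu. A linear-time approximation scheme for probabilistic k-center in high dimensions. arXiv:2612.32983, 2026.

[JKS14] R. Jaiswal, A. Kumar, and S. Sen. A simple $D^2$-sampling based PTAS for k-means and other clustering problems. *Algorithmica*, 70, 2014. arXiv:1201.4206.

[KM26] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[KS20] S.-S. Kim and B. Schwarzwald. A $(1+\varepsilon)$-approximation for the minimum enclosing ball problem in $\mathbb{R}^d$. In *36th European Workshop Comput. Geom.*, 2020.

[KSS10] A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 57(2), 2010.

[LSB12] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

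[Pan04] R. Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.

[Yil08] E. A. Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM J. Optim.*, 19(3), 2008.
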